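# Equilibrium Nonexistence in First-Price and Combinatorial Auctions: Correlated Private Values without Approximate Bayesian Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium learning methods for auctions search for ex-ante $\epsilon$-Bayesian Nash equilibria ($\epsilon$-BNE), which allow arbitrary mistakes on unlikely types. We show that this target need not exist, even in the first-price auction with one item, two bidders and one-dimensional private values. There is an absolute constant $\epsilon_0>0$ such that every prior can be mixed, with any weight $\gamma>0$, with a distribution on finitely many line segments and hyperbola arcs so that no $\gamma\epsilon_0$-BNE remains. This holds for mixed strategies and every tie-breaking rule. Curvature is necessary: approximate equilibria exist if the marginals have densities and the singular part of the prior lies on lines. Smoothing our example at scale $\eta$ restores existence, but pure approximate equilibria then need total variation of order $1/\eta$ at a fixed accuracy. Hence no fixed ReLU architecture can represent them for all $\eta$. We also prove nonexistence in the local-local-global auction with nearest-VCG payments, a correlated prior and a truthful global bidder. The proofs combine a simulation of circuits by bids with the spectral gap of Hecke operators.

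## 1 Introduction

Predictions about the revenue or efficiency of an auction usually rest on a Bayesian Nash equilibrium (BNE). Closed forms are rare, so numerical methods have become an important source of such predictions. Heidekrüger et al. [13] proposed Neural Pseudogradient Ascent (NPGA), which represents bid functions by neural networks and trains them in self-play. It needs only sampled valuations and auction outcomes, and it accurately recovers known equilibria of single-item and combinatorial auctions.

Those authors point out that the existence of BNE is unknown in general. Their method aims at something weaker, an *ex-ante $\epsilon$-BNE*, in which no bidder can gain more than $\epsilon$ on average over her types. The familiar obstacles to existence do not affect this notion. Ties can be avoided by slightly raising a bid, and a small set of troublesome types can be ignored. For first-price auctions with a joint density, discretization gives $\epsilon$-BNE for every $\epsilon>0$.

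A sampling method can, however, be run on any prior. The correlated benchmark of [13], taken from [2], already has no density, since two bidders have identical values with probability $\gamma$. This raises two questions that come before any convergence analysis. Does every private-value auction have approximate equilibria? And when it does, can a moderate network represent one?

We answer both questions negatively for the two-bidder first-price auction.

- **Nonexistence (Theorem 1).** Mixing any prior with a suitable distribution on finitely many line segments and hyperbola arcs, with weight $\gamma$, leaves an auction with no $\gamma\epsilon_0$-BNE. Strategies may be mixed, asymmetric and nonmonotone, and may overbid.
- **Smooth priors (Theorem 2).** Start from the uniform prior and blur the arcs at scale $\eta$. The resulting density is smooth and positive, and pure $\epsilon$-BNE exist. At accuracy $\gamma\epsilon_0$, all of them have total variation $\Omega(1/\eta)$. This order is optimal.
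- **Lines (Theorem 3).** Approximate equilibria exist if the marginals have densities and the singular part of the prior lies on countably many lines.
- **Core-selecting auctions (Theorem 4).** Nonexistence also occurs in the local-local-global (LLG) auction with nearest-VCG payments, correlated values and a truthful global bidder.

To our knowledge, these are the first private-value auctions shown to lack approximate equilibria. The priors are constructed for this purpose. The constant $\epsilon_0$ is very small and the number of arcs is large, and we have not optimized either.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 describes the construction, Section 5 states the results, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Problem statement

**Bayesian games and auctions.** In the *first-price auction*, two bidders have values $(v_1,v_2)\in[0,1]^2$ drawn from a common Borel prior $F$. Bidder $i$ observes only $v_i$ and submits a bid $b_i\ge0$. The item goes to a highest bidder, whose utility is $v_i-b_i$. The other bidder has utility zero. Ties may be broken by any lottery between the bidders that is a Borel function of values and bids. A strategy $\sigma_i$ is a Markov kernel from values to bids. We write $\beta_i$ for a pure strategy.

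In the *LLG auction*, two local bidders each want one of two items, and a global bidder wants both. Local values and bids lie in $[0,1]$. The global bidder has value $y\in[0,2]$. The locals win if $b_1+b_2$ exceeds the global bid. Under the nearest-VCG rule, truthful bidding is weakly dominant for the global bidder, and we fix this strategy, as is customary [2, 4]. A winning local then pays

$$
\tfrac12\big(y+(y-b_{-i})^+-(y-b_i)^+\big).\tag{1}
$$

**Equilibria in Bayesian games.** Let $\tilde u_i$ denote ex-ante utility. The *ex-ante loss* of bidder $i$ and the *total loss* are

$$
\tilde\ell_i(\sigma)=\sup_{\sigma_i'}\tilde u_i(\sigma_i',\sigma_{-i})-\tilde u_i(\sigma),\qquad \mathcal L_F(\sigma)=\tilde\ell_1(\sigma)+\tilde\ell_2(\sigma).
$$

A profile is an *$\epsilon$-BNE* if both losses are at most $\epsilon$. Every ex-interim $\epsilon$-BNE has this property, so our nonexistence results cover that notion too. We use the same definitions for finite measures $F$ of any mass, and for types that carry a label in addition to a value.

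Four elementary facts about the first-price auction will be used.

- **(F1)** Replacing a bid $b<v_i$ by one in $(b,b+d]$ costs at most $d$ ex post, and bids $b\ge v_i$ are no better than zero. So rational deviations in $[0,1]$ suffice, and the ex-ante loss is the integral of the interim loss. Call a finite subset of $[0,1]$ a *$d$-grid* if it meets every interval $(b,b+d]\subset[0,1]$. Restricting deviations to a $d$-grid costs at most $2d$.
- **(F2)** Under a probability prior, changing the value attached to every type by at most $t$ changes the total loss by at most $4t$. This also holds in LLG.
- **(F3)** A deviation to a bid in $[0,1]$ costs at most $2$ ex post. Suppose $F=F'+F''$ and the $i$-th marginal of $F'$ is carried by $J_i$. Deviating only on $J_i$ shows that $\mathcal L_F\ge\mathcal L_{F'}-2\sum_iF''(v_i\in J_i)$.
- **(F4)** If bids lie in $[0,1]$, replacing $F$ by $F'$ changes each loss by at most $2\|F-F'\|$, where the norm is total variation.

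## 3 Related work

*Equilibrium existence in auctions.* Milgrom and Weber [19] prove existence for games with suitably continuous payoffs when the prior is absolutely continuous with respect to the product of its marginals. Results for auctions, such as those of Athey [1] and Jackson and Swinkels [17], handle discontinuous payoffs and retain assumptions of this kind on the prior. Exact equilibria can fail to exist because of ties [18], and Fang and Morris [11] find nonexistence in a first-price auction with private values and additional signals. Those results concern exact equilibria. With finitely many types, approximate equilibria always exist by (F1) and Nash's theorem.

*Games without measurable equilibria.* Simon [22] found a Bayesian game with no measurable equilibrium, and Hellman [14] one with no ex-interim approximate equilibrium. Hellman and Levy [15, 16] connect existence to the structure of the common knowledge relation. The use of hyperfiniteness in Theorem 3 follows their work.

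The closest result is due to Simon and Tomkowicz [23], who construct a three-player game without ex-ante $\epsilon$-equilibria; see also [24]. Their states are infinite labelled trees, and their payoff matrices are chosen freely. We borrow three ideas from them: a parity rule, location-dependent incentives that discourage mixing, and a contradiction obtained by keeping both actions frequent on ever finer cells. Their argument uses the independence of two subtrees. In our setting, all types that influence a given type are smooth functions of one real number, so that independence is unavailable. We replace it by an expansion property of Möbius maps, in the spirit of Bourgain and Yehudayoff [5]. We must also work with the payoffs prescribed by the auction.

*Equilibrium computation in auctions.* Besides NPGA, numerical methods include the best-response algorithm of Bosshard et al. [4]. Cai and Papadimitriou [6] prove hardness for simultaneous auctions. Chen et al. [7] prove PPAD-completeness for first-price auctions with many bidders, finitely many bids and finitely supported correlated priors, where equilibria always exist. Like their reduction, ours combines a one-way gadget with a hierarchy of weights. Our gadget uses two bidders and unrestricted bids. The gates we simulate are a continuum version of the threshold games of Papadimitriou and Peng [20].

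## 4 Threshold systems in auction games

We first construct a circuit with feedback that no measurable assignment can approximately satisfy. We then make bidders evaluate it.

**Threshold systems.** A map $\tau:[0,1)\to[0,1)$ is *piecewise Möbius* if its domain splits into finitely many intervals, on each of which it has the form $(ax+b)/(cx+d)$. We require rational coefficients, $ad-bc>0$, and no pole in the closure of the interval. Such a map sends Lebesgue measure $|\cdot|$ to a measure with a bounded, piecewise rational density.

**Definition 1 (Threshold system).** A threshold system is a finite set of *gates*. Gate $a$ has a step function $\theta_a:[0,1)\to\mathbb R$ and a list of at most two *inputs* $(a',\tau)$, where $a'$ is a gate and $\tau$ is piecewise Möbius. Given Borel functions $p_a:[0,1)\to[0,1]$, the *signal* of $a$ is

$$
S_a(x)=\theta_a(x)-\sum_{(a',\tau)\text{ input of }a}p_{a'}(\tau x).
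$$

For a margin $\xi\in(0,1/8]$, gate $a$ is *violated at $x$* if

$$
S_a(x)\ge\xi\ \text{ and }\ p_a(x)<1-\xi,\qquad\text{or}\qquad S_a(x)\le-\xi\ \text{ and }\ p_a(x)>\xi .
$$

The system is *obstructed* if there are $\xi$ and $\delta>0$ such that, for every choice of $(p_a)$, the set of points at which some gate is violated has measure at least $\delta$.

**Proposition 1.** *An obstructed threshold system exists.*

The proof is in Appendix A. The system forces a Boolean function $f$ to agree, at most points $x$, with a parity of the values $f(\tau_1x),\dots,f(\tau_kx)$. Each $\tau_j$ is a large dilation followed by a Möbius map. The Möbius maps are chosen so that, if $f$ oscillates at some scale on a small set, most points see that set through some $\tau_j$. Because of the dilation, $f$ must then oscillate at a finer scale. The gain in measure pays for the points at which the rule fails. Oscillation therefore persists at arbitrarily fine scales, which is impossible for a measurable function.

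**Simulating gates by bids.** It is convenient to give types labels at first. The labels will later be stored in small differences between values.

**Definition 2 (Linked auction).** A linked auction is a two-bidder first-price auction with finitely many *classes*. Each class belongs to one bidder and has a value in $[0,1]$. A type is a pair $(c,x)$ of a class and a point of $[0,1)$. The prior is a finite sum of *links*. A link from $c$ to an opposing class $c'$, with piecewise Möbius map $\tau$ and bounded, piecewise rational weight $w\ge0$, is the measure $w(x)\,dx$ on the type pairs $((c,x),(c',\tau x))$.

Two opposing types who are almost certain that both have value $z$ bid close to $z$. Such *anchors* let us confine another type to two bid levels. If the two levels of one type lie strictly between those of an opponent, the opponent's choice affects her incentives, but her choice does not affect his. This gives a one-way wire.

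**A nonexistence criterion.** Appendix B turns these observations into the following statement.

**Proposition 2.** *Every obstructed threshold system yields a linked auction with a probability prior, and a constant $e_0>0$, such that every profile has total loss at least $e_0$ under every tie-breaking rule.*

We fix one such auction, take $e_0\le 1$, and put $\epsilon_0=e_0/16$.

## 5 Results

### 5.1 Single-item auctions

An *arc* is the graph of an increasing Möbius map with rational coefficients over a compact interval. It is thus a line segment or a piece of a hyperbola.

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. For every prior $F_0$ on $[0,1]^2$ and every $\gamma\in(0,1]$, there is a symmetric probability measure $\mu$, carried by at most $N_0$ arcs and with bounded marginal densities, such that the first-price auction with prior*

$$
F=(1-\gamma)F_0+\gamma\mu
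$$

*has no $\gamma\epsilon_0$-BNE. This holds for mixed strategies and every tie-breaking rule.*

In particular, symmetric priors without approximate equilibria come arbitrarily close in total variation to independent uniform values. In that case the linear dependence on $\gamma$ is optimal, since the usual equilibrium for $F_0$ remains a $2\gamma$-BNE.

Discretizing the bids does not help. By (F1), the same auction restricted to $d$-grids with $d\le\gamma\epsilon_0/4$ has no $\gamma\epsilon_0/2$-BNE.

One can restore existence by adding noise to the values. The next result gives the cost of doing so. Take $F_0$ uniform, fix $\gamma\in(0,1)$, and let $\mu$ be the measure constructed for Theorem 1. Let $Z_1,Z_2$ be independent, with a fixed smooth symmetric density supported in $[-1,1]$. Write $\mu^\eta$ for the law of $v+\eta Z$, where $v\sim\mu$ is independent of $Z$. For small $\eta$, the prior

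$$
F^\eta=(1-\gamma)F_0+\gamma\mu^\eta
$$

has a smooth symmetric density on $[0,1]^2$ that is at least $1-\gamma$. We write $\operatorname{Var}$ for the total variation of a function.

**Theorem 2.** *There is $c>0$ such that the following hold for all sufficiently small $\eta$ and every tie-breaking rule.*

1. *Every pure $\gamma\epsilon_0$-BNE under $F^\eta$ satisfies $\operatorname{Var}(\min(\beta_1,1))+\operatorname{Var}(\min(\beta_2,1))\ge c/\eta$.*
2. *For every $\epsilon>0$ there is a pure $\epsilon$-BNE whose bid functions are $[0,1]$-valued step functions with at most $C_\epsilon/\eta$ steps, where $C_\epsilon$ does not depend on $\eta$.*

The density has the same fixed number of ridges for every $\eta$. The growing number of oscillations is produced by the equilibrium conditions.

A scalar ReLU network with $D$ hidden layers of width $w$ and a ReLU output has at most $2(w+1)^D$ affine pieces (cf. [25]). Each piece contributes at most $1$ to the variation above. Two such networks can therefore form a $\gamma\epsilon_0$-BNE only if

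$$
4(w+1)^D\ge c/\eta .
$$

At fixed depth, the width must be exponential in $\log(1/\eta)$, regardless of how the networks are trained.

Our third result shows that the hyperbolas in Theorem 1 cannot all be replaced by line segments.

**Theorem 3.** *Let $F=F^{\rm ac}+F^{\rm lin}$. Suppose that $F^{\rm ac}$ has a density, and that $F^{\rm lin}$ has absolutely continuous marginals and is carried by countably many lines. Then the first-price auction has a mixed $\epsilon$-BNE for every $\epsilon>0$ and every tie-breaking rule.*

This includes the form of correlation used in [2, 13], where the singular part lies on the diagonal.

### 5.2 Combinatorial auctions

Theorem 1 already covers first-price combinatorial auctions, which include the single-item case. Nonexistence also occurs under a core-selecting rule.

**Theorem 4.** *There are a prior for the LLG auction with nearest-VCG payments and an $\epsilon>0$ such that no $\epsilon$-BNE has the global bidder bidding truthfully. The pair of local values lies on finitely many arcs. Conditional on this pair, the global value has a uniformly bounded density.*

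After integrating over the global value, the local utilities in this example are Lipschitz in both bids. The obstruction therefore does not depend on ties or payoff discontinuities.

## 6 Conclusion and future work

No learning algorithm can be guaranteed to find approximate equilibria of first-price auctions for all private-value priors, because some of these auctions have none. Assuming a smooth positive density restores existence but gives no uniform bound on the complexity of the required bid functions. A guarantee for a fixed ReLU architecture needs further assumptions on the prior.

Our results are consistent with the experiments in [13], whose priors are far simpler than ours. It remains open how large the unavoidable loss can be, and how few arcs suffice. It would also be useful to know whether Theorem 3 extends to more bidders, and which other payment rules admit counterexamples.

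## Appendix A. Proof of Proposition 1

We use the following known result. Let $G=\mathrm{SL}_2(\mathbb R)$ and $\Gamma=\mathrm{SL}_2(\mathbb Z)$, and let $\operatorname{vol}$ be the invariant probability measure on $\Gamma\backslash G$. For a prime $p$, let $\mathcal M_p$ be the set of integer matrices of determinant $p$. The Hecke operator is

$$
T_pf(\Gamma g)=\frac1{p+1}\sum_{A\in\Gamma\backslash\mathcal M_p}f(\Gamma p^{-1/2}Ag).
$$

Its operator norm $\lambda_p$ on the mean-zero functions in $L^2(\Gamma\backslash G)$ tends to zero as $p\to\infty$ [8, 12].

**Lemma A.1.** *For every $c>0$ there are Möbius maps $\varphi_1,\dots,\varphi_k$, with integer coefficients and derivatives in $[1/2,2]$ on $[0,1]$, such that every Borel set $Y\subset[0,1)$ with $|Y|\ge c$ satisfies*

$$
\big|\{y\in[0,1):\varphi_j(y)\in Y\text{ for some }j\}\big|\ge3/4 .
$$

*Proof.* Let $G$ act on the projective line by Möbius maps, and let $n_x\in G$ be translation by $x$. Let $Q$ be a compact neighborhood of the identity in the lower triangular subgroup, which fixes $0$. Put

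$$
B=\{n_xq:x\in[0,1),\ q\in Q\}.
$$

Take $Q$ so small that elements of $QQ^{-1}$ have derivative in $[1/2,2]$ on $[-1,1]$. Then elements of $BB^{-1}$ have derivative in $[1/2,2]$ on $[0,1]$.

Draw $g$ from normalized Haar measure on $B$. By invariance of Haar measure under the $n_x$, the point $g(0)$ is uniform on $[0,1)$. Since $B$ is relatively compact, the law of $\Gamma g$ is at most $C\cdot\operatorname{vol}$ for some constant $C$.

Let $Y^*$ be the image of $\{g\in B:g(0)\in Y\}$ in $\Gamma\backslash G$. Then $\operatorname{vol}(Y^*)\ge c/C$. Chebyshev's inequality gives

$$
\operatorname{vol}\{T_p1_{Y^*}=0\}\le\frac{\|T_p1_{Y^*}-\operatorname{vol}(Y^*)\|_2^2}{\operatorname{vol}(Y^*)^2}\le\frac{C\lambda_p^2}{c}.
$$

Fix $p$ with $C^2\lambda_p^2/c\le1/4$. This choice does not depend on $Y$.

With probability at least $3/4$, we have $T_p1_{Y^*}(\Gamma g)>0$. In that case some $A\in\mathcal M_p$ satisfies $p^{-1/2}Ag\in B$ and $A(g(0))\in Y$. This matrix lies in the bounded set $p^{1/2}BB^{-1}$, which contains finitely many integer matrices. Take their Möbius maps as the $\varphi_j$. ∎

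Fix these maps for $c=2^{-10}$. Choose a power of two $m\ge32$ with $(1+4k)k/m\le2^{-11}$, and put $M=2^{k+1}m$.

For $x\in[0,1)$, let $y$ be the fractional part of $Mx$. Identify the $M$ possible integer parts with the pairs $(K,t)$, where $K\subset\{0,\dots,k\}$ and $t\in\{0,\dots,m-1\}$. If $x$ is uniform, then $K$, $t$ and $y$ are independent and uniform.

Define $\tau_j(x)=\varphi_j(y)\bmod1$. This map is piecewise Möbius. It sends Lebesgue measure to a measure of density at most $4$, since $\varphi_j'\ge1/2$ and $\varphi_j([0,1])$ has length at most $2$.

For a Borel function $f:[0,1)\to\{0,1\}$, put

$$
f_0(y)=1\{y\ge1/2\},\qquad f_j(y)=f(\varphi_j(y)\bmod1),\qquad Hf(x)=\sum_{j\in K}f_j(y)\bmod2 .
$$

**Lemma A.2.** *Every Borel function $f:[0,1)\to\{0,1\}$ satisfies $|\{f\ne Hf\}|>2^{-10}$.*

*Proof.* Divide $[0,1)$ into $N$ equal cells. For a Borel function $h$ with finite range, let $r_N(h)$ be the probability that $h$ differs at two independent uniform points of a uniformly chosen cell. Approximating $h$ in measure by step functions shows that $r_N(h)\to0$.

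Write $\mathbf f=(f_0,\dots,f_k)$. A uniformly random parity separates two distinct bit vectors with probability $1/2$. Hence $r_{MN}(Hf)=r_N(\mathbf f)/2$. If the lemma fails for $f$, then

$$
r_{MN}(f)\ge\tfrac12r_N(\mathbf f)-2^{-9}\qquad\text{for all }N.\tag{2}
$$

The coordinate $f_0$ gives $r_1(\mathbf f)\ge1/2$, so $r_M(f)\ge2^{-9}$.

Now suppose that $16$ divides $N$ and $r_N(f)\ge2^{-9}$. Let $Y$ be the set of points whose $f$-value occupies at most half of their cell. Since $2q(1-q)\le2\min(q,1-q)$, we have $|Y|\ge2^{-10}$.

Consider the coarser cells of length $16/N$. A set of points $y$ of measure $3/4$ lies at distance more than $2/N$ from their endpoints. By Lemma A.1, a set of measure at least $1/2$ has this property and also satisfies $\varphi_j(y)\in Y$ for some $j$.

Fix such $y$ and $j$. The image of $[y-2/N,y+2/N]$ under $\varphi_j$ contains the fine cell of $\varphi_j(y)$, because $\varphi_j'\ge1/2$. On at least half of that cell, $f$ differs from $f(\varphi_j(y))$. Since $\varphi_j'\le2$, it follows that $f_j\ne f_j(y)$ on a subset of the coarse cell of $y$ of measure at least $1/(4N)$. This is a fraction $1/64$ of the coarse cell.

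Therefore $r_{N/16}(\mathbf f)\ge2^{-7}$, and (2) gives $r_{MN/16}(f)\ge2^{-9}$. Since $32$ divides $M$, we can iterate from $N=M$ along a sequence that tends to infinity. This contradicts $r_N(f)\to0$. ∎

*Proof of Proposition 1.* Set $\xi=1/(8m)$. The system has three kinds of gates, including a distinguished output gate $o$.

- *Key gates* have no inputs and thresholds $\pm1$. They represent the membership bits of $K$ and the bit $f_0(y)$, all of which are step functions of $x$.
- *Comparator* $j$, for $1\le j\le k$, has the single input $(o,\tau_j)$ and threshold $1/4+t/(2m)$.
- *NOR gates* have two inputs with identity maps and threshold $1/2$. If both inputs are within $\xi$ of Boolean values, an unviolated gate is within $\xi$ of their NOR.

Arrange the NOR gates in an acyclic circuit, fed by the key gates and comparators and ending in $o$. The circuit computes the parity that defines $H$, with the negated output of comparator $j$ in place of $f_j(y)$.

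Take any assignment $(p_a)$, and let $E$ be the set where some gate is violated. Let $U$ be the set where some comparator has a signal of absolute value less than $\xi$. Given $y$, this happens for at most one value of $t$ per comparator, because the thresholds are $1/(2m)$ apart. Thus $|U|\le k/m$. Outside $E\cup U$, all gates are within $\xi$ of Boolean values and the circuit is evaluated correctly.

Put $f=1\{p_o>1/2\}$. Suppose that $x$ and all the points $\tau_jx$ lie outside $E\cup U$. Then $p_o(\tau_jx)$ is within $\xi$ of $f(\tau_jx)$, so comparator $j$ represents $1-f(\tau_jx)$. Hence $f(x)=Hf(x)$. Lemma A.2 now gives

$$
2^{-10}<(1+4k)(|E|+k/m).
$$

Thus $|E|\ge\delta:=2^{-11}/(1+4k)$. ∎

## Appendix B. Proof of Proposition 2

**Lemma B.1.** *Suppose that both bidders have the commonly known value $z\in(0,1]$, and that their independent mixed bids have total loss $e$. Then $\Pr(|b_i-z|>\lambda)\le(2\sqrt e+e)/\lambda$ for both bidders and every $\lambda>0$.*

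*Proof.* Let $0\le A\le B\le1$ be the two best-response values. Bidding $z-t$ earns at least $t\Pr(b_{-i}<z-t)$. The two probabilities $\Pr(b_i<z-t)$ are therefore bounded by $A/t$ and $B/t$, in some order. With $b^*=\max(b_1,b_2)$, independence gives

$$
\mathbb E(z-b^*)^+\le\int_0^1\min(1,A/t)\min(1,B/t)\,dt=2A+A\log\frac BA-AB\le2\sqrt{AB}-AB .
$$

Here we used $\log x\le2(\sqrt x-1)$. The final bound also holds for $A=0$. The two utilities sum to $\mathbb E(z-b^*)$, so

$$
e\ge(\sqrt B-\sqrt A)^2+AB+\mathbb E(b^*-z)^+\ge B^2/4+\mathbb E(b^*-z)^+ .
$$

For the last step, distinguish $A\ge B/4$ from $A<B/4$. The lower tail is now at most $B/\lambda\le2\sqrt e/\lambda$, and the upper tail is at most $e/\lambda$. ∎

**Construction.** Fix an obstructed system with constants $\xi$ and $\delta$. Each bidder has an *anchor class* of value $z$ for every level $z\in\{0.1,\dots,0.8\}$. Each gate $a$ has four *gate classes* $(a,s)$ of value $1$, with the following owners and levels.

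| stage $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| bidder | 1 | 2 | 1 | 2 |
| low level $l_s$ | 0.5 | 0.1 | 0.2 | 0.3 |
| high level $h_s$ | 0.7 | 0.6 | 0.4 | 0.8 |

There are four kinds of links. All but the first use the identity map.

1. For every input $(a',\tau)$ of $a$, link $(a,1)$ to $(a',4)$ with map $\tau$ and weight $\kappa$.
2. For $s=2,3,4$, link $(a,s)$ to $(a,s-1)$ with weight $\kappa^s$.
3. Link $(a,s)$ to the opposing anchor at $l_s$ with weight $1$, and to the opposing anchor at $h_s$ with weight $w_{a,s}=(h_s-l_s+c_{a,s})/(1-h_s)$.
4. Link the two anchors at each level with weight $W$.

To define the offsets $c_{a,s}$, let $n_a$ be the number of inputs of $a$. Let $\rho_a$ be the sum of the densities of the images of Lebesgue measure under $\tau$, over all occurrences of $(a,\tau)$ as an input. Set

$$
c_{a,1}=0.2\kappa(n_a-\theta_a),\quad c_{a,2}=-0.2\kappa^2,\quad c_{a,3}=0.1\kappa^3,\quad c_{a,4}=0.15\kappa^4-0.2\kappa\rho_a .
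$$

We measure weights and interim utilities as densities with respect to a type's own coordinate $x$. For example, the links of the first kind have total weight $\kappa\rho_a(x)$ at the type $((a,4),x)$. A type's *regret* is its interim loss in these units. The total loss is the sum over classes of the integrated regrets.

Fix $0<\kappa\le\xi/10$ so small that all $|c_{a,s}|\le10^{-3}$, and that links of the first two kinds have total weight at most $10^{-3}$ at every type. Then $0<w_{a,s}<3$, and

$$
(1-h_s)(1+w_{a,s})=1-l_s+c_{a,s}.\tag{3}
$$

We claim that, for some $W$, every profile has total loss greater than $1/W$ under every tie-breaking rule. Normalizing the prior then proves the proposition.

Suppose otherwise. For each integer $W$, choose a profile and a tie-breaking rule with total loss at most $1/W$. Call a nonnegative function of $x$ *negligible* if its integral tends to zero as $W\to\infty$. All regrets are negligible.

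**Step 1: Anchors bid near their values.** The links of the third kind have total weight at most a constant $C$ at each anchor type. Let $e_z(x)$ be the total loss of the two anchor types at level $z$ and coordinate $x$, in the complete-information auction between them. By (F3), $We_z(x)$ is at most the sum of their regrets plus $4C$. So $e_z$ is negligible.

Call an anchor's bid *regular* if it is within $\lambda$ of its level. By Lemma B.1, we can let $\lambda=\lambda_W\le0.01$ tend to zero slowly enough that the probability of an irregular bid is negligible.

**Step 2: Gate types bid near their two levels.** Fix a gate type and drop the indices from $l,h,w,c$. Call its bid *regular* if it lies in

$$
[l-\lambda,\,l+0.04]\cup[h-\lambda,\,h+0.04].
$$

Let $\alpha$ be the total weight of irregular anchor bids that it faces. This quantity is negligible.

Bidding $l+2\lambda$ earns at least $1-l-2\lambda-\alpha$. Against regular anchor bids, an irregular bid earns

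- zero, if it is below $l-\lambda$;
- at most $1-l-0.04$, if it lies between the two regular ranges;
- at most $(1-h-0.04)(1+w)\le1-l+c-0.04$, if it lies above both.

Including the remaining links, an irregular bid earns at most $1-l-0.038+\alpha$. The regret is therefore at least $0.018\Pr(\text{irregular})-2\alpha$. So irregular gate bids have negligible probability. The maps in the links send Lebesgue measure to bounded densities, so the total weight of irregular bids faced by a gate type is also negligible.

**Step 3: Reduction to two actions.** Let $q_{a,s}(x)$ be the probability of a bid in the upper regular range, and put $p_a=q_{a,4}$. For $z\in\{l,h\}$, let $V(z)$ be the utility of bidding $z$ in the following idealized situation. The bid beats exactly the anchors of level at most $z$. Each opposing gate type bids its high level with its probability $q$, and its low level otherwise.

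Linked gate classes have distinct levels, at least $0.1$ apart. Hence, up to negligible errors, a regular bid near $z$ earns at most $V(z)$, and the bid $z+2\lambda$ earns at least $V(z)$. With $\Delta=V(h)-V(l)$, it follows that

$$
(1-q_{a,s})\,\Delta_{a,s}^++q_{a,s}\,\Delta_{a,s}^-\quad\text{is negligible.}\tag{4}
$$

By (3), the anchors contribute $c$ to $\Delta$. Per unit of weight, an opposing gate bid at level $z$ contributes $l-h$ if $z<l$, contributes $1-h$ if $l<z<h$, and contributes zero if $z>h$. This gives the following table.

| own stage | opposing stage | opponent low | opponent high |
|---|---|---|---|
| 1 | 4 | −0.2 | 0 |
| 2 | 1 | 0.4 | 0 |
| 3 | 2 | −0.2 | 0 |
| 4 | 3 | −0.5 | 0.2 |
| 4 | 1 | 0.2 | 0.2 |

The last row is the one-way wire. Its constant contribution is cancelled by the offset $c_{a,4}$. For $s\le3$, the link from stage $s+1$ contributes at most $\kappa^{s+1}$ in absolute value. Writing $\pm t$ for an error of size at most $t$, we obtain

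$$
\begin{aligned}
\Delta_{a,1}&=-0.2\kappa S_a\pm\kappa^2, & \Delta_{a,2}&=0.4\kappa^2(\tfrac12-q_{a,1})\pm\kappa^3,\\
\Delta_{a,3}&=0.2\kappa^3(q_{a,2}-\tfrac12)\pm\kappa^4,\qquad & \Delta_{a,4}&=0.7\kappa^4(q_{a,3}-\tfrac12).
\end{aligned}
$$

**Step 4: The gates are satisfied.** Consider a point $x$ at which the four quantities (4) for gate $a$ are at most $\xi\kappa^4/100$. Whenever $|\Delta_{a,s}|\ge\kappa^4/100$, the worse level then has probability at most $\xi$.

Recall that $\xi\le1/8$ and $\kappa\le\xi/10$. If $S_a(x)\ge\xi$, the formulas above give in turn

$$
q_{a,1}\le\xi,\qquad q_{a,2}\ge1-\xi,\qquad q_{a,3}\ge1-\xi,\qquad q_{a,4}\ge1-\xi .
$$

If $S_a(x)\le-\xi$, the same argument gives $q_{a,4}\le\xi$. So $a$ is not violated at $x$.

By (4) and Markov's inequality, the measure of the set where some gate is violated tends to zero. This contradicts the assumption that the system is obstructed. ∎

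## Appendix C. Proof of Theorem 1

Take the linked auction fixed in Section 4. Choose disjoint open intervals $J_c\subset(0,1)$, one for each class, within distance $e_0/16$ of the value of that class. Make them short and center them at points that are not atoms of either marginal of $F_0$. We can thus ensure that their union has measure at most $\gamma e_0/32$ under each marginal.

Map the coordinate $x$ of class $c$ into a compact subinterval of $J_c$, by an increasing affine map with rational coefficients. Let $\mu_0$ be the image of the prior. It is carried by a fixed number of arcs and has bounded marginal densities. A value now determines its class and coordinate. By Proposition 2 and (F2),

$$
\mathcal L_{\mu_0}(\sigma)\ge\tfrac34e_0\tag{5}
$$

for every profile and tie-breaking rule.

Let $\mu$ be the average of $\mu_0$ and its reflection in the diagonal. Under the reflected copy, a bidder's value never lies in an interval of one of her own classes. Thus (F3) gives

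$$
\mathcal L_F(\sigma)\ge\tfrac\gamma2\mathcal L_{\mu_0}(\sigma)-\tfrac18\gamma e_0 .\tag{6}
$$

By (5), the right side is at least $\gamma e_0/4$. A $\gamma\epsilon_0$-BNE would have total loss at most $\gamma e_0/8$. ∎

## Appendix D. Proof of Theorem 2

**Lower bound.** Let $\beta$ be a pure $\gamma\epsilon_0$-BNE, and let $V$ be the sum of the two variations. We may assume that $V$ is finite. For small $\eta$, the noise keeps each class inside its interval $J_c$. So (6) also holds for $F^\eta$ and $\mu_0^\eta$, and it gives

$$
\mathcal L_{\mu_0^\eta}(\beta)\le e_0/2 .
$$

Define a mixed profile for the noiseless prior $\mu_0$ by letting $\sigma_i(v)$ be the law of $\beta_i(v+\eta Z_i)$. Break ties by the conditional expectation of the original rule, given the noiseless values and the bids. Bids and allocations have the same law in the two games. Each bidder's utility therefore differs between them by at most $\eta$.

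It remains to compare best-response values. Fix $d\le e_0/32$ with $1/d$ an integer. For $b\in\{0,d,\dots,1\}$, put $\chi_b(b')=\min\{1,(b-b')^+/d\}$. For bidder $i$, let $g_b$ be the density of the $v_i$-marginal of the measure

$$
(v_i-b)^+\;\mathbb E\big[\chi_b(\beta_{-i}(v_{-i}+\eta Z_{-i}))\big]\;\mu_0(dv).
$$

In the noiseless game, a bid $b_0\ge v_i-2d$ earns at most $2d$. For any smaller bid there is a grid point $b\in[b_0+d,b_0+2d]$, and $\chi_b=1$ whenever $b_0$ wins. The best-response value in that game is thus at most

$$
\int\max_bg_b+2d .
$$

Let $k_\eta$ be the density of $\eta Z_i$. In the noisy game, a bidder who selects a grid point $b$ can bid $b$ if her value is at least $b$, and zero otherwise. Ex post, this earns at least $(v_i-b)^+\chi_b(b_{-i})-\eta$, where $v_i$ is her noiseless value. The best-response value in the noisy game is thus at least

$$
\int\max_b(g_b*k_\eta)-\eta .
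$$

Each $g_b$ is a sum, over the fixed arcs, of terms $A(v_i)X(Tv_i)$. Here $A$ is a fixed function of bounded variation supported on an interval, and $T$ is monotone on that interval. The function $X=(\chi_b\circ\beta_{-i})*k_\eta$ takes values in $[0,1]$ and has variation at most $V/d$ on the range of $T$. Consequently,

$$
\|g_b-g_b*k_\eta\|_1\le\eta\operatorname{Var}(g_b)\le C\eta(1+V),
$$

where $C$ is independent of $\eta$ and $\beta$. Summing over grid points and bidders, and using (5), we obtain

$$
\tfrac34e_0\le\mathcal L_{\mu_0}(\sigma)\le\tfrac12e_0+4d+C'\eta(1+V).
$$

Hence $C'\eta(1+V)\ge e_0/8$, which proves the lower bound for small $\eta$.

**Upper bound.** The gradient of the density of $F^\eta$ has $L^1$ norm $O(1/\eta)$. Divide $[0,1]$ into $N$ equal cells and average the density over products of cells. This changes the prior by $O(1/(\eta N))$ in total variation.

Round values to the left endpoints of their cells, and give the bidders disjoint $d$-grids of size $O(1/d)$. There are no ties, and the resulting finite Bayesian game has a mixed equilibrium. Under the averaged prior, a bidder's position within her cell is uniform and independent of the opponent's value. She can therefore implement her mixed bid by splitting the cell into intervals.

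This gives pure strategies with $O(N/d)$ steps. By (F1), (F2) and (F4), their loss in the original auction is $O(d+1/N+1/(\eta N))$. Take $d$ to be a small multiple of $\epsilon$, and $N$ a large multiple of $1/(\epsilon\eta)$. ∎

## Appendix E. Proof of Theorem 3

We use two known results.

- If a countable amenable group acts on $\mathbb R$ by Borel maps that preserve null sets, then its orbit relation is, outside an invariant null set, an increasing union of Borel equivalence relations with finite classes [9].
- Over an atomless probability space, the integral of a bounded measurable correspondence with nonempty compact values in $\mathbb R^n$ is nonempty, compact and convex. For a uniformly bounded family with closed graph in a parameter, the integral also has closed graph in that parameter [3].

Horizontal and vertical lines have no $F^{\rm lin}$-mass, since the marginals are absolutely continuous. The other lines are graphs of invertible affine maps. These maps generate a countable solvable, hence amenable, group whose orbit relation carries $F^{\rm lin}$.

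By the first result, there is a Borel equivalence relation $E$ on $[0,1]$ with finite classes that carries all but $\epsilon/8$ of $F^{\rm lin}$. Restrict $F^{\rm lin}$ to $E$. Also replace the density of $F^{\rm ac}$ by its averages over products of $N$ equal cells, with $N$ large. The resulting measure $F'$ satisfies $\|F-F'\|\le\epsilon/4$.

Give the bidders disjoint $\epsilon/4$-grids. By (F1) and (F4), it suffices to find an exact equilibrium of this grid game under $F'$. We use the fixed-point argument of Schmeidler [21].

Let $z$ list the average mixed bid of each bidder on each cell. It ranges over a finite product of simplices. The interim utility of a bid at value $v$, as a density with respect to Lebesgue measure, is a sum of two terms with Borel coefficients. One is linear in $z$. The other is linear in the mixed bids of the opposing types in the $E$-class of $v$.

For fixed $z$, each class $C$ therefore defines a finite game with players $(i,v)$, for $i\in\{1,2\}$ and $v\in C$. Its set of mixed equilibria $\operatorname{Eq}(C,z)$ is nonempty and compact, is measurable in $C$, and has closed graph in $z$.

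Index the classes by their least elements, and let $\nu$ be the image of Lebesgue measure. It is atomless, since the classes are finite. Disintegrating Lebesgue measure over the classes expresses the cell averages of a profile $\sigma$ as $\int A_C(\sigma|_C)\,d\nu(C)$. The maps $A_C$ are linear and uniformly bounded on mixed profiles. By the second result,

$$
z\longmapsto\int A_C(\operatorname{Eq}(C,z))\,d\nu(C)
$$

satisfies the hypotheses of Kakutani's theorem. At a fixed point $z$, measurable selection gives a profile that lies in $\operatorname{Eq}(C,z)$ on almost every class and has cell averages $z$. This is the required equilibrium. ∎

## Appendix F. Proof of Theorem 4

We again use classes and links for the two locals. In place of a weight, each link now carries a bounded density $\psi(y)\ge0$ for the global value. This density may depend on $x$ and need not be normalized.

On one link, the utility of a local with value $v$ is Lipschitz in her bid $b$ and the other local's bid $b'$. By (1), its derivative in $b$ is, almost everywhere,

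$$
(v-b)\,\psi(b+b')-\tfrac12\int_b^{b+b'}\psi(y)\,dy .\tag{7}
$$

**Gate links.** Fix an obstructed system with margin $\xi$. For each gate $a$, bidder 1 has a class $(a,1)$ of value $1$, and bidder 2 has a class $(a,2)$ of value $3/4$. Put

$$
\psi_\alpha(y)=\big(1+\alpha(y-1)\big)\,1_{[0.9,\,1.1]}(y).
$$

For every input $(a',\tau)$ of $a$, link $(a,1)$ to $(a',2)$ with map $\tau$ and density $\psi_2$. Link $(a,2)$ to $(a,1)$ with the identity map and density $\psi_1$.

Let $I=[\frac12-\omega,\frac12+\omega]$, where $0<\omega<0.05$. On $I^2$, the expression (7) is a quadratic polynomial in $b-\frac12$ and $b'-\frac12$. The coefficient of the linear term $b'-\frac12$ is $\alpha(v-\frac12)-\frac12$. For $\alpha=2$, this is $\frac12$ for bidder 1 and zero for bidder 2. For $\alpha=1$, it is zero for bidder 1 and $-\frac14$ for bidder 2.

Suppose that all gate types bid in $I$. Write their mean bids as $\frac12+\omega(2q_{a,s}-1)$, and put $p_a=q_{a,2}$. On $I$, the total utility of a gate type $t$ from its gate links then has derivative

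$$
\begin{aligned}
&P_t(b)-\omega S_a(x)+O(\omega^2)&&\text{for }t=((a,1),x),\\
&P_t(b)+\tfrac\omega2\big(\tfrac12-q_{a,1}(x)\big)+O(\omega^2)&&\text{for }t=((a,2),x).
\end{aligned}\tag{8}
$$

Here $P_t$ is an affine function that does not depend on the strategies, and the error bounds are uniform. Fix $\omega$ so that the errors are at most $\omega\xi/2$. Let $K\ge1$ bound both $|P_t|$ on $I$ and the Lipschitz constant, in the type's own bid, of its total utility from gate links on $[0,1]$.

**Anchor links.** Each local has two anchor classes, of values $0$ and $1$. All anchor links use identity maps.

- Link each anchor of value $0$ to the opposing anchor of value $1$, with density $W1_{[0,1]}$.
- Link each gate class to the opposing anchor of value $1$, with density $100K\,1_{[0.9,1]}$.
- Link each gate class to the opposing anchor of value $0$. At a type $t$ of value $v$, use the density $10K/(v-y)$ below $I$, the density $(5K-P_t(y))/(v-y)$ on $I$, and zero above $I$.

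Suppose that the anchors bid their values. By (7), a gate type's utility from its two anchor links has slope $5K$ below $I$ and slope $-P_t$ on $I$. It has slope $-5K$ between $I$ and $0.9$, and nonpositive slope above $0.9$. Whatever the other gate types do, moving a bid to the nearest point of $I$ therefore increases the type's total utility by at least the distance moved.

**Nonexistence.** As in Appendix B, suppose that there are profiles of total loss at most $1/W$ for every integer $W$.

An anchor of value $0$ never has positive utility, and bidding zero gives it utility zero. Bidding $b$ loses at least $Wb^2/4$ on its link to the opposing anchor. Its expected bid is thus negligible.

On that same link, an anchor of value $1$ earns $W(b-b^2/2+O(b'))$. Its other links have bounded total mass. Comparing with the bid $1$ shows that its expected distance from $1$ is negligible.

By Lipschitz continuity, replacing all anchor bids by their values changes the regrets of gate types only negligibly. The expected distance of gate bids from $I$ is then negligible too. Projecting these bids onto $I$ again changes regrets only negligibly. After these replacements, the derivatives of total utility on $I$ are given by (8) without the term $P_t$.

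Consider a point $x$ at which both types of gate $a$ have regret at most $\omega^2\xi^2$. If $S_a(x)\ge\xi$, the first derivative is at most $-\omega\xi/2$. The regret of that type is at least $\omega^2\xi q_{a,1}$, so $q_{a,1}\le\xi$. The second derivative is then at least $\omega/8$, which gives $q_{a,2}\ge1-\xi$. The case $S_a(x)\le-\xi$ is symmetric. Hence the measure of the set where some gate is violated tends to zero, a contradiction.

For some $W$, the total loss is therefore bounded away from zero. Normalize the prior and encode the classes in short, disjoint intervals of values, as in Appendix C. By (F2), a positive lower bound remains. The link densities are bounded and their masses are bounded below, so the conditional density of the global value is uniformly bounded. ∎
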